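# Logarithmic bursts in the lightly loaded many sources asymptotic: How many sources does it take to overflow a small buffer?

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a queue with buffer level of order $N^\alpha$ and service rate of order $N^\beta$, where $0<\alpha<1<\beta$, whose input comes from $N$ independent copies of a marked point process. We ask how many sources take part in an overflow and how many packets each sends. We answer this for sources whose counts in short windows obey a scaling law, and whose marks are independent, bounded away from zero and have regular light tails. For unit marks and gamma or Weibull renewal sources of shape $a<1$, there is a phase transition at $\beta=(1-a\alpha)/(1-a)$. A typical participating source sends one packet for smaller $\beta$, order $\log\log N$ packets at the transition, and order $\log N$ packets for larger $\beta$. In the last two cases the burst sizes are asymptotically Gaussian. We also find the logarithm of the overflow probability with an error of $o(1)$ per packet. For such renewal sources, outside a crossover window, we prove a sample path large deviations principle for the traffic conditioned on overflow.

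**Key words and phrases:** Queueing theory, large deviations, marked point processes, light traffic, Gibbs partitions

## 1 Introduction

This paper describes how an overflow comes about in a lightly loaded queue with many sources and a small buffer. To exceed a level $b$, such a queue must receive about $b$ units of work in a very short time. The work could come from a great many sources sending one packet each, from a single source, or from anything in between. We determine which, for a class of marked point processes that includes gamma and Weibull renewal traffic of shape at most one. Weibull laws of shape less than one have been fitted to measured network arrivals [1].

The many sources asymptotic goes back to Weiss [2]. For buffers and service rates proportional to $N$, decay rates were found by Botvich and Duffield [3] and Courcoubetis and Weber [4], exact asymptotics by Likhanov and Mazumdar [5], and sample path results by Wischik [6]. Smaller buffers fill on short time-scales, and at fixed load the traffic then looks Poisson. Cao and Ramanan [7] proved this for a fixed buffer, and Cruise [8] proved a large deviations version for buffers of size $N^\alpha$.

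Our starting point is the work of Cruise, Daly and Toh [9]. They let the spare capacity grow as $N^\beta$ and introduced the lightly loaded case $\alpha<1<\beta$. For this case they state a large deviations principle with speed $N^\alpha\log N$ and a rate function that does not depend on the source, motivated by a Poisson approximation. They do not ask how an overflow is shared among the sources. The answer shows that the Poisson approximation can fail here, even at leading order.

Several related ideas appear elsewhere. Daley and Rolski [10] and Asmussen [11] showed that light traffic delays for a single renewal stream can depend on the interarrival law near zero. Burov [12] studied the same dependence for the probability of many renewals in a given time. Zwart, Borst and Mandjes [13] identified the flows responsible for overflow of a large buffer fed by a fixed number of heavy-tailed on–off sources. Finally, our burst sizes behave like the blocks of a Gibbs partition with rapidly decaying weights, whose concentration and Gaussian profile were studied by Fatkullin and Xue [14]. In the queue, the weights depend on the length of the busy period, which is itself selected by the rare event.

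Our main contribution is a description of the overflow in terms of an exponent $a$ and an entire function $W$ attached to one source. The exponent locates the transition from single packets to bursts. Beyond the transition the burst size is asymptotic to a constant multiple of $\log N$, and the constant is proportional to the order of $W$. No assumption on long time-scales is needed. For renewal sources we also obtain a conditional sample path result with an entropy rate function, on a time-scale shorter than that of [9] by a factor of order $\log N$.

Section 2 sets out the model and Section 3 the class of sources. Section 4 states the results, and Section 5 contains the proofs.

## 2 Model and scaling framework

We measure time backwards from the moment at which the queue is observed. Let $X$ be a simple stationary point process with intensity $\lambda\in(0,\infty)$, and let $X(0,t)$ count its points, or *packets*, in $(0,t]$. Each packet carries a mark, its amount of work. The marks are independent copies of a random variable $Y$ and are independent of $X$. Let $A(0,t)$ be the total work in $(0,t]$.

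The sources $(X^{(i)},A^{(i)})$, $1\le i\le N$, are independent copies of $(X,A)$, and $A^{\oplus N}=\sum_iA^{(i)}$. With service rate $c$, the stationary workload is
$$Q=\sup_{t\ge0}\,[A^{\oplus N}(0,t)-ct].\tag{1}$$
An *overflow* is the event $\{Q>b\}$. Throughout,
$$b=N^{\alpha+o(1)},\qquad c=N^{\beta+o(1)},\qquad 0<\alpha<1<\beta,\tag{2}$$
and we usually suppress dependence on $N$. The main example is the light-load scaling of [9]:
$$b=BN^\alpha,\qquad c=N\lambda\mathbb E(Y)+CN^\beta,\qquad B,C>0.\tag{3}$$

Let $T$ be the smallest maximiser in (1), with $T=\infty$ if there is none. This is the age of the current busy period. Define
$$K_i=X^{(i)}(0,T),\qquad S=\#\{i:K_i>0\}.$$
We call the nonzero $K_i$ the *burst sizes*. Our question is how $S$ and the burst sizes behave given that $Q>b$.

## 3 Traffic assumptions and associated spaces

Write $G_t(z)=\mathbb E[z^{X(0,t)}]$ and $L(\theta)=\log\mathbb E[e^{\theta Y}]$.

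**Definition 3.1.** Let $a\in(0,1]$, and let $W(u)=\sum_{k\ge1}w_ku^k$ be entire, with $w_k\ge0$ and $w_1=\lambda$. We say that $X$ has *short-time profile* $(a,W)$ if the following two conditions hold. First,
$$G_t(z)-1\sim t^{1-a}W(zt^a)\tag{4}$$
along every sequence on which $t\to0$, $z\to\infty$ and the right-hand side tends to zero. Second, for some $D,\tau,\rho>0$ and $q\in\mathbb R$,
$$W(u)\sim Du^q\exp(\tau u^\rho),\qquad u\to\infty.\tag{5}$$

Informally, (4) says that $\mathbb P(X(0,t)=k)\approx w_kt^{1+a(k-1)}$. The number $\rho$ is the order of $W$. The following examples are verified in Section 5.1.

**Lemma 3.2.**

(a) *Let $X$ be a stationary renewal process whose interarrival law has mean $1/\lambda$ and, near zero, a density*
$$\frac{h\,t^{a-1}}{\Gamma(a)}\big(1+O(t^{\delta_0})\big),\qquad h,\delta_0>0,\quad 0<a\le1.\tag{6}$$
*Then $X$ has a short-time profile with exponent $a$ and*
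$$w_k=\frac{\lambda h^{k-1}}{\Gamma(2+a(k-1))},\qquad \rho=1/a,\qquad \tau=h^{1/a}.$$

(b) *Let $X$ consist of a Poisson process of parents, of rate $\lambda_0$, together with their offspring. A parent at $v$ has an independent Poisson process of offspring with intensity $ha(t-v)^{a-1}$ on $(v,v+1]$, where $h>0$ and $0<a<1$. Then $X$ has a short-time profile with exponent $a$ and*
$$W(u)=\lambda_0u\Big(h+\int_0^1e^{huv^a}dv\Big),\qquad\rho=1,\qquad\tau=h.$$

Condition (6) covers gamma and Weibull laws of shape $a$. Given a profile, put
$$\pi_u(k)=\frac{w_ku^k}{W(u)},\qquad V(u)=uW'(u),\qquad \mu(u)=\frac{V(u)}{W(u)},\qquad r(u)=a+\frac{1-a}{\mu(u)}.$$
Thus $\pi_u$ is a law on $\{1,2,\dots\}$ with mean $\mu(u)$, and $a\le r\le1$.

Sample paths lie in the space $\mathcal D$ of cadlag functions on $[0,\infty)$ with finite scaled uniform norm $\|f\|=\sup_v|f(v)|/(1+v)$. As $\mathcal D$ is not separable, large deviations bounds are asserted for sets whose preimages are measurable.

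## 4 Results

Our first two theorems hold under the following conditions.

**Assumptions 4.1.**

1. $X$ has a short-time profile $(a,W)$.
2. $Y\ge1$, and $L$ is finite and regularly varying at infinity, with index $p\in[1,\infty)$.
3. $b$ and $c$ satisfy (2).

After a choice of units, the second condition allows any bounded marks that are bounded away from zero. It also allows shifted Weibull marks of shape greater than one.

Define
$$\kappa=\min\{\beta-1,\ a(\beta-\alpha)\},\qquad \Delta=\beta-1-a(\beta-\alpha),$$
and the scales
$$\theta_0=L^{-1}(\kappa\log N),\quad y=L'(\theta_0),\quad n=\frac by,\quad t_0=\frac n{c\theta_0},\quad x=\frac n{Nt_0^{1-a}}.\tag{7}$$
During an overflow, $y$ will be the typical mark and $n$ the number of packets. The parameter $x$ selects the phase. For unit marks, $\theta_0=\kappa\log N$ and $n=b$.

For $s>0$ define $u(s)$, $z(s)$ and $\theta(s)$ by
$$V(u(s))=xs^{a-1},\qquad z(s)=u(s)(st_0)^{-a},\qquad L(\theta(s))=\log z(s).\tag{8}$$
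The equation $s=r(u(s))$ has a unique solution $s_*\in[a,1]$ (Lemma 5.4). Put $u_*=u(s_*)$, $\mu_*=\mu(u_*)$, $T_*=s_*t_0$ and
$$H_*=b\,\theta(s_*)+n(s_*-1/\mu_*).$$

**Theorem 4.2.** *Under Assumptions 4.1,*
$$\log\mathbb P(Q>b)=-H_*+o(n),\qquad H_*\sim b\,L^{-1}(\kappa\log N).$$

The next theorem answers our question.

**Theorem 4.3.** *Under Assumptions 4.1, conditionally on $Q>b$, each of*
$$\frac Qb,\qquad\frac T{T_*},\qquad\frac1n\sum_iK_i,\qquad\frac{\mu_*S}n$$
*tends to $1$ in probability. Moreover:*

(i) *If $x\to0$, then $\mu_*\to1$ and $s_*\to1$. The empirical law of the burst sizes tends to the point mass at $1$.*

(ii) *If $x\to x_\infty\in(0,\infty)$, that empirical law tends to $\pi_u$, where $u$ is the unique solution of $V(u)r(u)^{1-a}=x_\infty$.*

(iii) *If $x\to\infty$, then $\mu_*\sim\rho\log x$ and $s_*\to a$. The empirical law of*
$$\frac{K_i-\rho\log x}{\rho\sqrt{\log x}},\qquad\text{over those } i\text{ with }K_i>0,$$
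*tends to the standard normal law.*

*The empirical laws converge weakly, in conditional probability.*

For the scaling (3) everything is explicit. Note that $\Delta\ge0$ exactly when $a<1$ and $\beta\ge(1-a\alpha)/(1-a)$.

**Corollary 4.4.** *Suppose that $X$ has a short-time profile, $Y\equiv1$ and (3) holds. Limits of random quantities are in probability given $Q>b$.*

(i) *If $\Delta<0$, then $S/b\to1$ and*
$$-\frac1b\log\mathbb P(Q>b)=(\beta-1)\log N+\log\log N+\log\frac{C(\beta-1)}\lambda+o(1).$$

(ii) *If $\Delta\ge0$, put $\ell=(1-a)\log\log N$ when $\Delta=0$, and $\ell=\Delta\log N$ when $\Delta>0$. Then $\rho\ell S/b\to1$. The burst sizes, centred by $\rho\ell$ and divided by $\rho\sqrt\ell$, have an asymptotically standard normal empirical law, and*
$$-\frac1b\log\mathbb P(Q>b)=a(\beta-\alpha)\log N+a\log\log N+\frac1\rho\log\frac\ell\tau+a\log\frac{eC(\beta-\alpha)}B+o(1).$$

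For sample paths we need to know where the packets of a burst lie, so we specialise.

**Assumptions 4.5.**

1. Assumptions 4.1 hold, with $X$ and its profile as in Lemma 3.2(a).
2. Either $x\to0$, in which case $\gamma=1$, or $x\to\infty$, in which case $\gamma=a$.

Let $\mathcal F$ consist of the nondecreasing, absolutely continuous $f$ with $f(0)=0$ that equal $1$ from some time onwards. Write $\sigma(f)$ for the first such time.

**Theorem 4.6.** *Under Assumptions 4.5, conditionally on $Q>b$, the processes $\xi_N(v)=A^{\oplus N}(0,vT_*)/b$ satisfy a large deviations principle in $(\mathcal D,\|\cdot\|)$ with speed $n$ and good rate function*
$$J(f)=\begin{cases}\gamma\displaystyle\int_0^{\sigma(f)}\big(\dot f\log\dot f-\dot f+1\big)\,dv&\text{if }f\in\mathcal F,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

The most likely path is therefore $\min(v,1)$ in both phases. When there are bursts, the cost of departing from it is multiplied by $a$.

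A rough calculation explains the logarithm. With unit marks, obtaining $b$ packets from $b/k$ sources in a time $N^{\alpha-\beta+o(1)}$ costs about
$$a(\beta-\alpha)\log N+\frac{\Delta\log N}k+\frac1\rho\log k$$
per packet. If $\Delta<0$ the best choice is $k=1$. If $\Delta>0$ the second term favours long bursts, and the third stops their growth at $k=\rho\Delta\log N$. This balance is invisible at speed $N^\alpha\log N$. For the same $a<1$, the two sources of Lemma 3.2 have the same leading decay rate, yet their burst sizes differ by a factor $1/a$.

For general marks, the scaling (3) gives
$$x\sim B^aC^{1-a}N^\Delta\,\theta_0\,(p\kappa\log N)^{-a},\qquad\theta_0=(\log N)^{1/p+o(1)}.\tag{9}$$
The marks can thus change the speed in Theorem 4.2, but they do not affect the limiting burst law when $\Delta\ne0$. When $\Delta=0$, case (i) of Theorem 4.3 applies if $p>1/a$, and case (iii) if $p<1/a$.

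Finally, gamma renewal sources of shape $a\le1$ with unit marks satisfy Assumptions 4.9 of [9]. The short-time condition there follows from (10) below. The long-time condition holds because $t^{-1}\log G_t(e^\theta)\to a\lambda(e^{\theta/a}-1)$ as $t\to\infty$. By the contraction principle, [9, Theorem 4.10] would give all these sources the same overflow decay rate at speed $N^\alpha\log N$. Corollary 4.4 shows that this rate is $B\min\{\beta-1,a(\beta-\alpha)\}$, so that theorem cannot hold as stated.

## 5 Proofs of theorems

Section 5.1 collects facts about profiles, marks and the two examples. Section 5.2 reduces an overflow to an exponentially tilted law on one window, and the remaining subsections deduce the results. We prove uniform estimates by considering arbitrary sequences, passing to subsequences when convenient.

### 5.1 Preliminary lemmas

#### 5.1.1 Lemmas for the profile and the marks

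**Lemma 5.1.**

(a) *The function $\mu$ is nondecreasing and $\mu(0+)=1$. As $u\to\infty$,*
$$\mu(u)\sim\rho\tau u^\rho,\qquad \tau u^\rho=\log V(u)+O(\log\log V(u)).$$

(b) *If $u\to\infty$ and $\epsilon\to0$, then $\log[W(ue^\epsilon)/W(u)]=\tau u^\rho(e^{\rho\epsilon}-1)+o(1)$.*

(c) *If $u\to u_\infty\in[0,\infty]$, there is a smooth, strictly convex $\psi$ with $\psi(0)=\psi'(0)=1$ such that*
$$W(ue^{\eta_N/\mu(u)})/W(u)\to\psi(\eta)\qquad\text{whenever }\eta_N\to\eta\in\mathbb R.$$

*Proof.* The function $v\mapsto\log W(e^v)$ is convex, has derivative $\mu(e^v)$, and is asymptotic to $\tau e^{\rho v}$. Bounding its derivative by difference quotients gives $\mu(u)\sim\rho\tau u^\rho$. The rest of (a), and (b), follow from (5), $V=\mu W$ and $w_1>0$.

In (c), $\psi(\eta)=e^\eta$ if $u_\infty=0$, since $W(u)\sim\lambda u$. The same holds if $u_\infty=\infty$, by (a) and (b). Otherwise $\psi(\eta)=W(u_\infty e^{\eta/\mu(u_\infty)})/W(u_\infty)$. ∎

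**Lemma 5.2.** *We have $\theta_0\to\infty$, $y\ge1$ and $y\theta_0\sim p\kappa\log N$. If $L(\theta)\sim\kappa\log N$ then $\theta\sim\theta_0$, and if $\theta\sim\theta_0$ then $L'(\theta)\sim y$. Also*
$$n=N^{\alpha+o(1)},\quad t_0=N^{\alpha-\beta+o(1)},\quad x=N^{\Delta+o(1)},\quad ct_0\to\infty,\quad ct_0/b\to0.$$

*Proof.* The function $L$ is finite and convex, with $L'\ge1$. The monotone density theorem [15, Theorem 1.7.2] gives $\theta L'(\theta)\sim pL(\theta)$, and $L^{-1}$ is regularly varying with index $1/p$. This proves the statements about $\theta_0$, $y$ and $\theta$. In particular, $y$ and $\theta_0$ eventually lie between $1$ and $O(\log N)$. The rest follows from (7). ∎

#### 5.1.2 Properties of the processes

**Proof of Lemma 3.2.** (a) We may take $\delta_0\le a$. Let $F$ be the interarrival distribution function and $\bar F=1-F$. For small $t$, the density of having exactly $k\ge1$ points in $(0,t]$, at $t_1<\dots<t_k$, is
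$$\lambda\bar F(t_1)\prod_{j<k}F'(t_{j+1}-t_j)\,\bar F(t-t_k)=\lambda e^{O(kt^{\delta_0})}\prod_{j<k}\frac{h(t_{j+1}-t_j)^{a-1}}{\Gamma(a)},\tag{10}$$
uniformly in $k$ and the positions. Dirichlet's integral is
$$\int_{0<t_1<\dots<t_k\le t}\ \prod_{j<k}\frac{(t_{j+1}-t_j)^{a-1}}{\Gamma(a)}\,dt_1\cdots dt_k=\frac{t^{1+a(k-1)}}{\Gamma(2+a(k-1))}.\tag{11}$$
Hence, with $u=zt^a$,
$$G_t(z)-\mathbb P(X(0,t)=0)=t^{1-a}W\big(ue^{O(t^{\delta_0})}\big).$$
Here $W(u)=\lambda uE_{a,2}(hu)$, where the Mittag-Leffler function satisfies $E_{a,2}(v)\sim a^{-1}v^{-1/a}\exp(v^{1/a})$ as $v\to\infty$ [16, Chapter 4]. This gives (5).

If $t^{1-a}W(u)\to0$, then $\mu(2u)=O(\log(1/t))$, so $W(ue^{O(t^{\delta_0})})\sim W(u)$. Also $\mathbb P(X(0,t)>0)\le\lambda t$, whereas $t^{1-a}W(u)\ge\lambda tz$. This gives (4).

(b) Here $\lambda=\lambda_0(1+h)=w_1$, and Laplace's method gives $W(u)\sim\lambda_0e^{hu}/(ah)$. Let $g(v)$ be the mean number of offspring in $(0,t]$ of a parent at $v$. Then
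$$\log G_t(z)=\lambda_0\int_{-1}^t\big(z^{1_{\{v>0\}}}e^{(z-1)g(v)}-1\big)\,dv.$$
For $v>0$ we have $g(v)=h(t-v)^a$. This range contributes $(1+o(1))\lambda_0tz\int_0^1e^{huv^a}dv$.

For $v<0$ we have $g(v)\le h\min(t^a,t|v|^{a-1})$. Hence $\int_{-1}^0g^2=O(t^{1+a+\delta})$ for $0<\delta<\min(a,1-a)$. Also $\int_{-1}^0g=ht-\int_0^tg\sim ht$. Since $0\le e^w-1-w\le w^2e^w$ for $w\ge0$, this range contributes
$$(1+o(1))\lambda_0htz+O(tz\,ue^{hu}t^\delta).$$
Relative to $t^{1-a}W(u)$, the last term is $O(u(1+u)t^\delta)$. This tends to zero, because $t^{1-a}W(u)\to0$ forces $u=O(\log(1/t))$. So (4) holds. ∎

**Lemma 5.3.** *Let $X$ be as in Lemma 3.2(a), with $\delta_0\le a$, and let $g$ be a step function on $[0,1]$. Uniformly in $k\ge1$ and small $t$,*
$$\log\mathbb E\Big[e^{\sum_jg(t_j/t)}\,\Big|\,X(0,t)=k\Big]=ka\log\int_0^1e^{g/a}+O(\log 2k)+O(kt^{\delta_0}),$$
*where the $t_j$ are the points in $(0,t]$. For $k=1$, the left-hand side is $\log\int_0^1e^g+O(t^{\delta_0})$.*

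*Proof.* Let $g$ take values $g_1,\dots,g_d$ on consecutive intervals of lengths $l_1,\dots,l_d$. By (10) and (11), the conditional probability of counts $k_1,\dots,k_d$ in these intervals is $e^{O(kt^{\delta_0})}\Gamma(2+a(k-1))I$. Here $I$ is the integral (11), with $t=1$, restricted to these counts. Up to constants depending only on $a$ and $d$,
$$\prod_{i:k_i>0}\frac{l_i^{1+a(k_i-1)}}{\Gamma(2+a(k_i-1))}\ \lesssim\ I\ \lesssim\ \prod_{i:k_i>0}\frac{l_i^{a(k_i-1)}}{\Gamma(1+a(k_i-1))}.$$
For the lower bound, use $(t_{j+1}-t_j)^{a-1}\ge1$ for gaps joining different intervals, and apply (11) in each interval. For the upper bound, take $t_1$ and the gaps as variables. Let $t_1$ and the joining gaps range over $[0,1]$, and require only that the gaps within interval $i$ sum to at most $l_i$.

By Stirling's formula the probability is $\prod_i(l_ik/k_i)^{ak_i}$, up to a factor $e^{O(\log2k)+O(kt^{\delta_0})}$. Up to such a factor, each term of the required expectation is therefore the $a$th power of the corresponding term in the multinomial expansion of $(\sum_il_ie^{g_i/a})^k$. There are at most $(k+1)^d$ terms, which proves the first claim. The second is immediate from (10). ∎

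### 5.2 Framework for the proofs

Assumptions 4.1 are now in force. The log moment generating function of $A^{\oplus N}(0,t)$ is $\Lambda_t(\theta)=N\log G_t(e^{L(\theta)})$. For $t=st_0$, define
$$m(s)=\frac n{\mu(u(s))}=Nt^{1-a}W(u(s)),\qquad H(s)=\theta(s)(b+ct)-\Lambda_t(\theta(s)).$$
We first locate the minimum of the Chernoff exponent $H$.

**Lemma 5.4.** *The solution $s_*$ exists and is unique. The function*
$$\varphi(s)=\int_{s_*}^s\Big(1-\frac{r(u(v))}v\Big)dv$$
*is nonnegative. For each $\epsilon>0$ there is $\delta=\delta(a,\epsilon)>0$ such that*
$$\varphi(s)\ge\delta(1+s)\ \text{ if }|s/s_*-1|\ge\epsilon,\qquad\varphi(s)\ge a\log(a/s)-1\ \text{ if }s\le a.\tag{12}$$
*Uniformly for $\epsilon\le s\le(\log N)^2$, we have $\theta(s)\sim\theta_0$, $\mu(u(s))=O(\log N)$, $\Lambda_t(\theta(s))\sim m(s)$ and*
$$H(s)=H_*+n\varphi(s)+o(n(1+s)).\tag{13}$$
*In particular, $H_*\sim b\theta_0\sim p\kappa n\log N$.*

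*Proof.* Since $1/\mu(u(s))=s^{1-a}W(u(s))/x$, the function
$$s^{a-1}r(u(s))=as^{a-1}+(1-a)W(u(s))/x$$
is nonincreasing. Hence $r(u(s))/s$ is strictly decreasing. Together with $a\le r\le1$, this gives existence and uniqueness of $s_*\in[a,1]$. The same monotonicity gives
$$\varphi(s)\ge s_*\int_1^{s/s_*}(1-v^{-a})\,dv.$$
This proves nonnegativity and the first bound in (12). The second follows from $r\ge a$.

In the stated range, $V(u(s))=N^{\Delta+o(1)}$. By Lemma 5.1(a) and the relation $V(u)\sim\lambda u$ at zero,
$$\mu(u(s))=O(\log N),\qquad \log u(s)=(\min(\Delta,0)+o(1))\log N.$$
Thus $\log z(s)\sim\kappa\log N$, and so $\theta(s)\sim\theta_0$. As $m(s)/N\le n/N\to0$, (4) gives $\Lambda_t(\theta(s))\sim m(s)$.

Since $uV'(u)\ge V(u)$, (8) implies
$$|\log(u(s)/u_*)|\le(1-a)|\log(s/s_*)|,\qquad|\log(z(s)/z(s_*))|\le|\log(s/s_*)|.\tag{14}$$
The mean value theorem and Lemma 5.2 give
$$b(\theta(s)-\theta(s_*))=(1+o(1))\,n\log\frac{z(s)}{z(s_*)},\qquad\theta(s)ct=(1+o(1))ns.$$
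Finally, the derivative of $1/\mu(u(s))$ is $u'(s)/u(s)+(1-a)/(s\mu(u(s)))$, so
$$\frac d{ds}\Big[\log z(s)+s-\frac1{\mu(u(s))}\Big]=1-\frac{r(u(s))}s.$$
Combining these statements proves (13). ∎

Next we apply Cramér's change of measure. The error must be small compared with $m(s)$, the number of participating sources, which may be much less than $n$.

**Lemma 5.5.** *Let $t=st_0$, with $s$ in a fixed compact subset of $(0,\infty)$. Write $m=m(s)$, $\mu=\mu(u(s))$, $A_t=A^{\oplus N}(0,t)$ and $X_i=X^{(i)}(0,t)$. There is $\hat\theta\sim\theta_0$ such that the measure*
$$d\hat{\mathbb P}=e^{\hat\theta A_t-\Lambda_t(\hat\theta)}\,d\mathbb P$$
*has the following properties, uniformly in $s$.*

(a) *For all events $E$ and $w\ge0$,*
$$\mathbb P(E,\ A_t>b+ct-1+w)\le e^{-H(s)-\hat\theta w+o(m)}\,\hat{\mathbb P}(E).$$

(b) $\mathbb P(A_t>b+ct)\ge e^{-H(s)+o(m)}$.

(c) *Under $\hat{\mathbb P}$ the sources are independent and identically distributed. For some $\hat u=u(s)e^{o(1/\mu)}$,*
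$$\hat{\mathbb P}(X_i>0)\sim\frac mN,\qquad\hat{\mathbb E}[v^{X_i}\mid X_i>0]\sim\frac{W(\hat uv)}{W(\hat u)},$$
*whenever $v$ stays in a compact subset of $(0,\infty)$ and the last ratio is at most $N^{o(1)}$.*

*Proof.* We may suppose that $u(s)$ converges in $[0,\infty]$. Put
$$\psi_N(\eta)=m^{-1}\Lambda_t\big(\theta(s)+\eta/(y\mu)\big).$$
By Lemma 5.2, $L(\theta(s)+\eta/(y\mu))=\log z(s)+(\eta+o(1))/\mu$. Hence (4) and Lemma 5.1(c) give $\psi_N\to\psi$. By convexity, both the functions and their derivatives converge locally uniformly.

Let $d=bm^{-1/4}$. We have $y\mu m=b$ and $(b+ct+d)/b\to1=\psi'(0)$. Since $\psi'$ is strictly increasing, there is $\hat\eta\to0$ such that $\hat\theta=\theta(s)+\hat\eta/(y\mu)$ satisfies
$$\hat{\mathbb E}A_t=\Lambda_t'(\hat\theta)=b+ct+d.$$
As $\hat\eta\to0$, we also have $\hat\theta(b+ct)-\Lambda_t(\hat\theta)=H(s)+o(m)$. Since $\hat\theta=o(m)$, bounding the likelihood ratio proves (a).

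Using independence and $w^2\le2(e^w-1)$ for $w\ge0$,
$$\widehat{\operatorname{Var}}\,A_t\le2(y\mu)^2N\Big(e^{(m/N)[\psi_N(\hat\eta+1)-\psi_N(\hat\eta)]}-1\Big)=O(b^2/m)=o(d^2).$$
So $\hat{\mathbb P}(b+ct<A_t<b+ct+2d)\to1$. Since $\hat\theta d=O(m^{3/4}\log^2N)=o(m)$, this proves (b).

For (c), put $\hat z=e^{L(\hat\theta)}$ and $\hat u=\hat zt^a$. Then $\hat u=u(s)e^{o(1/\mu)}$, $W(\hat u)\sim W(u(s))$ and $G_t(\hat z)\to1$. Also
$$\hat{\mathbb E}[v^{X_i};\,X_i>0]=\frac{G_t(\hat zv)-1+\mathbb P(X_i>0)}{G_t(\hat z)}\sim t^{1-a}W(\hat uv).$$
Here we used (4) and the fact that $\mathbb P(X_i>0)\le\lambda t$, while $t^{1-a}W(\hat uv)\ge\lambda t\hat zv$. Taking $v=1$, and then dividing, proves (c). ∎

To pass from the busy period to a fixed window, set $T^+=\lceil cT\rceil/c$ when $T<\infty$. No packet lies in $(T,T^+]$: its mark would be at least $1$, contradicting the maximality in (1). Thus, for $t$ in the grid $c^{-1}\mathbb N$,
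$$Q>b,\ T^+=t\quad\Longrightarrow\quad A_t>b+ct-1\ \text{ and }\ K_i=X_i\text{ for all }i.\tag{15}$$
There are only $N^{O(1)}$ grid points below $t_0(\log N)^2$, and their spacing is $o(t_0)$.

**Lemma 5.6.**

(a) *For each $R>0$ there is $\epsilon>0$ such that, for large $N$,*
$$\mathbb P(Q>b,\ T/t_0\notin[\epsilon,1/\epsilon])\le e^{-H_*-Rn}.$$

(b) *We have $\mathbb P(Q>b)\le e^{-H_*+o(n)}$. For each $\epsilon>0$ there is $\delta>0$ such that, for large $N$,*
$$\mathbb P(Q>b,\ |T/T_*-1|>\epsilon)\le e^{-H_*-\delta n}.$$

*Proof.* Let $\bar t=\bar st_0$ be the last grid point not exceeding $t_0(\log N)^2$. We consider three ranges.

*Short busy periods.* If $Q>b$ and $T\le\epsilon t_0$, then $A^{\oplus N}(0,\epsilon t_0)>b$. By the Chernoff bound at $\theta(\epsilon)$, this has probability at most
$$\exp\{-H_*-n(\varphi(\epsilon)-\epsilon+o(1))\}.$$
By (12), $\varphi(\epsilon)\to\infty$ as $\epsilon\to0$, uniformly in $N$.

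*Long busy periods.* If $\bar t\le T\le\infty$, then $A^{\oplus N}(0,t)\ge ct$ for some $t\ge\bar t$. Hence $A^{\oplus N}(0,j\bar t)\ge jc\bar t/2$ for some integer $j\ge1$. Let $Z_i$ be the exponential of $\theta(\bar s)$ times the work in $((i-1)\bar t,i\bar t]$. By Jensen's inequality,
$$j^{-1}\sum_{i\le j}Z_i\ge e^{\theta(\bar s)c\bar t/2}.$$
For any nonnegative stationary sequence, the maximal ergodic inequality [17, Section 1.2] states that $\mathbb P(\sup_jj^{-1}\sum_{i\le j}Z_i\ge w)\le\mathbb EZ_1/w$. This range therefore has probability at most
$$\exp\{-\theta(\bar s)c\bar t/2+\Lambda_{\bar t}(\theta(\bar s))\}=\exp\{-(\tfrac12+o(1))n\log^2N\}.$$
This is small enough, since $H_*=O(n\log N)$.

*The remaining range.* For a grid point $t=st_0$ with $\epsilon\le s\le\bar s$, (15), (13) and the Chernoff bound give
$$\mathbb P(Q>b,\ T^+=t)\le e^{-H(s)+\theta(s)}=e^{-H_*-n\varphi(s)+o(n(1+s))}.$$
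Summing over the grid and using (12) and $\varphi\ge0$ proves all three claims. ∎

### 5.3 The case of a general profile

**Proof of Theorem 4.2.** The upper bound is in Lemma 5.6(b). The lower bound follows from Lemma 5.5(b) at $s=s_*$ and (13). Lemma 5.4 gives the asymptotics of $H_*$. ∎

Applying the theorem with $(1+\epsilon)b$ in place of $b$ leaves $\theta_0$ unchanged. Since $b\theta_0/n\to\infty$, it follows that
$$n^{-1}\log\mathbb P(Q>(1+\epsilon)b\mid Q>b)\to-\infty\qquad\text{for every }\epsilon>0.\tag{16}$$

**Proof of Theorem 4.3.** The limits of $Q/b$ and $T/T_*$ follow from (16), Lemma 5.6(b) and Theorem 4.2. The statements about $\mu_*$ and $s_*$ follow from $V(u_*)=xs_*^{a-1}$ and Lemma 5.1(a).

The existence and uniqueness of $s_*$ for every $x>0$ show that $u\mapsto V(u)r(u)^{1-a}$ is a continuous bijection of $(0,\infty)$, taking $u_*$ to $x$. It is therefore a homeomorphism, and in case (ii) $u_*$ tends to the stated $u$.

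Choose $\epsilon_N\to0$ so slowly that $|T^+/T_*-1|\le\epsilon_N$ with conditional probability tending to one. Consider grid points $t=st_0$ in this range. We have $m(s)\sim n/\mu_*$, since $m(s)$ is nondecreasing and $s^{a-1}m(s)$ is nonincreasing. By (14), $\hat u\sim u_*$. For any event $E$, (15) and Lemma 5.5(a),(b) give
$$\mathbb P(E,\ T^+=t\mid Q>b)\le e^{o(m)}\,\hat{\mathbb P}(E).$$
There are $e^{o(m)}$ grid points. It thus suffices to prove each remaining assertion for the $X_i$ under $\hat{\mathbb P}$, with error probabilities exponentially small in $m$.

For the total number of packets, Lemmas 5.5(c) and 5.1(c) give
$$m^{-1}\log\hat{\mathbb E}\exp\Big(\eta\sum_iX_i/\mu\Big)\to\psi(\eta)-1.$$
Since $\psi'(0)=1$ and $m\mu=n$, the Chernoff bound gives the required concentration of $\sum_iX_i/n$ at $1$.

For any set $I=I_N$ of positive integers, $\#\{i:X_i\in I\}$ is binomial with mean
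$$m\big(\hat{\mathbb P}(X_1\in I\mid X_1>0)+o(1)\big).$$
By Bernstein's inequality, a deviation of $\epsilon m$ from this mean has probability exponentially small in $m$. Taking $I$ to be all positive integers proves the claim about $S$. Taking intervals reduces (i)–(iii) to finding the limit law of $X_1$ given $X_1>0$.

In case (i), $W(\hat uv)/W(\hat u)\to v$. In case (ii), this ratio tends to the generating function of $\pi_u$. In case (iii), put $\varsigma=\rho\sqrt{\log x}$. Lemma 5.1 gives $\tau\hat u^\rho=\log x+O(\log\log x)$, and hence
$$\log\frac{W(\hat ue^{\eta/\varsigma})}{W(\hat u)}=\tau\hat u^\rho(e^{\rho\eta/\varsigma}-1)+o(1)=\frac{\eta\rho\log x}\varsigma+\frac{\eta^2}2+o(1).$$
This is $O(\sqrt{\log N})$, so Lemma 5.5(c) applies. The conditional moment generating function of $(X_1-\rho\log x)/\varsigma$ therefore tends to $e^{\eta^2/2}$. ∎

### 5.4 The case $b=BN^\alpha$, $c\sim CN^\beta$

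By (7), $x=b^ac^{1-a}N^{-1}\theta_0(y\theta_0)^{-a}$. With Lemma 5.2, this proves (9).

**Proof of Corollary 4.4.** For unit marks, $x$ is asymptotic to a constant multiple of $N^\Delta(\log N)^{1-a}$, and
$$H_*/b=\log u_*-a\log T_*+s_*-1/\mu_*.$$

If $\Delta<0$, then $x\to0$. So $s_*-1/\mu_*\to0$, $u_*\sim x/\lambda$, and
$$u_*T_*^{-a}\sim\frac{c\theta_0}{N\lambda}\sim\frac{C(\beta-1)}\lambda N^{\beta-1}\log N.$$

If $\Delta\ge0$, then $x\to\infty$ and $\log x=\ell+o(\sqrt\ell)$. So $s_*-1/\mu_*\to a$, and
$$u_*\sim(\ell/\tau)^{1/\rho},\qquad T_*\sim\frac{BN^{\alpha-\beta}}{C(\beta-\alpha)\log N}.$$
Substituting in Theorems 4.2 and 4.3 completes the proof. ∎

### 5.5 The case of renewal sources

Assumptions 4.5 now hold. Let $\zeta_t$ be the measure on $[0,1]$ with mass $Y_j/b$ at $t_j/t$ for each packet in $(0,t]$, where $t_j$ is its time and $Y_j$ its mark. Finite measures on $[0,1]$ carry the weak topology. Let $\operatorname{Ent}(\zeta)$ be relative entropy with respect to Lebesgue measure if $\zeta$ is a probability measure, and $\infty$ otherwise. Its level sets are compact.

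**Lemma 5.7.** *Let $t=st_0$ be as in Lemma 5.5. For closed $\mathcal C$ and open $\mathcal O$,*
$$\limsup\frac1n\log\big[e^{H(s)}\,\mathbb P(\zeta_t\in\mathcal C,\ A_t>b+ct-1)\big]\le-\gamma\inf_{\mathcal C}\operatorname{Ent},$$
$$\liminf\frac1n\log\big[e^{H(s)}\,\mathbb P(\zeta_t\in\mathcal O,\ A_t>b+ct)\big]\ge-\gamma\inf_{\mathcal O}\operatorname{Ent}.$$

*Proof.* Let $\nu=\sum_iX_i$, and put
$$Z=\sum_iX_i1_{\{X_i\ge2\}}\ \text{ if }x\to0,\qquad Z=\#\{i:X_i>0\}\ \text{ if }x\to\infty.$$
Lemma 5.5(c) gives $\log\hat{\mathbb E}e^{\eta Z}=o(n)$ for every $\eta>0$. In the first case this is because the conditional generating function tends to $v$ for every $v>0$. In the second it is because $m=o(n)$.

Under $\hat{\mathbb P}$, given the points, the marks in the window are independent and satisfy
$$\log\hat{\mathbb E}e^{\eta Y_j/y}=L(\hat\theta+\eta/y)-L(\hat\theta)\to\eta,\qquad\eta\in\mathbb R.$$
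Hence $\hat{\mathbb E}e^{\eta|Y_j/y-1|}\to1$ for every $\eta$. Consider the event
$$E_\epsilon=\Big\{Z\le\epsilon n,\quad\sum_j|Y_j/y-1|\le\epsilon\max(n,\nu),\quad A_t\le(1+\epsilon)b\Big\}.$$
We claim that
$$n^{-1}\log\big[e^{H(s)}\,\mathbb P(E_\epsilon^c,\ A_t>b+ct-1)\big]\to-\infty.\tag{17}$$
For the first two conditions, use Lemma 5.5(a) and Chernoff bounds with arbitrarily large $\eta$. For the third, use Lemma 5.5(a) with $w\sim\epsilon b$, noting that $\hat\theta b/n\to\infty$.

By a diagonal argument, (17) also holds for some sequence $\epsilon_N\to0$. Write $E=E_{\epsilon_N}$. By Lemma 5.5, both $E\cap\{A_t>b+ct-1\}$ and $E\cap\{A_t>b+ct\}$ have probability $e^{-H(s)+o(n)}$. These events are determined by the counts and marks. On either of them $\nu\sim n$, and $\zeta_t$ is within $o(1)$ in total variation of $n^{-1}\sum_j\delta_{t_j/t}$.

Now condition, under $\mathbb P$, on any sequence of counts and marks in either event. The positions of different sources remain independent. For step functions $g$, Lemma 5.3 shows that the conditional expectation satisfies
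$$\frac1n\log\mathbb E\exp\Big(\sum_jg(t_j/t)\Big)\to\gamma\log\int_0^1e^{g/\gamma}.\tag{18}$$
Indeed, if $x\to0$, all but $o(n)$ packets come from sources with one packet. If $x\to\infty$, the errors in Lemma 5.3 sum to $o(n)$, because concavity gives
$$\sum_{i:X_i>0}\log 2X_i\le Z\log(2\nu/Z)=o(n).$$
By uniform approximation, (18) also holds for continuous $g$.

An exponentially tight sequence in a locally convex space, whose limiting cumulant functional is finite and Gateaux differentiable, obeys a large deviations principle with the Legendre transform as rate function [18, Corollary 4.6.14]. Our measures lie in a compact set, so this applies. By the variational formula for entropy, the transform of (18) is $\gamma\operatorname{Ent}$.

The counts and marks were arbitrary, so the conditional bounds are uniform. Integrating them and using (17) proves the lemma. ∎

**Proof of Theorem 4.6.** Under Assumptions 4.5, $r(u(s))\to\gamma$ uniformly on compact subsets of $(0,\infty)$. If $t=st_0$ and $t/T_*\to v\in(0,\infty)$, then (13) becomes
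$$H(s)=H_*+n\gamma(v-1-\log v)+o(n).\tag{19}$$
Define
$$\Phi(v,\zeta)(w)=\zeta[0,\min(w/v,1)],\qquad I(v,\zeta)=\gamma\big(v-1-\log v+\operatorname{Ent}(\zeta)\big).$$
The map $\Phi$ is continuous, even for the unscaled uniform norm, at every $(v,\zeta)$ with $\zeta$ atomless. If $\operatorname{Ent}(\zeta)<\infty$ and $f=\Phi(v,\zeta)$, then $\sigma(f)\le v$, and a change of variables gives
$$I(v,\zeta)=\gamma\int_0^v(\dot f\log\dot f-\dot f+1)\,dw=J(f)+\gamma(v-\sigma(f)).$$
The level sets of $J$ are thus the images under $\Phi$ of the compact level sets of $I$. Hence $J$ is good.

*Upper bound.* For $t\ge T^+$ the work in $(T^+,t]$ is at most $ct$, by the definition of $T$. Therefore
$$\|\xi_N-\Phi(T^+/T_*,\zeta_{T^+})\|\le cT_*/b\to0.$$
Let $F\subset\mathcal D$ be closed. By Lemma 5.6(a) and the size of the grid, it suffices to bound $\mathbb P(\xi_N\in F,\ T^+=t_N\mid Q>b)$ along sequences of grid points with $t_N/T_*\to v\in(0,\infty)$.

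Let $\mathcal C_k$ be the closure of the set of $\zeta$ such that, for some $N\ge k$, $\Phi(t_N/T_*,\zeta)$ is within $cT_*/b$ of $F$. By (15), (19), Lemma 5.7 and Theorem 4.2,
$$\limsup\frac1n\log\mathbb P(\xi_N\in F,\ T^+=t_N\mid Q>b)\le-\inf_{\zeta\in\mathcal C_k}I(v,\zeta)$$
for every $k$. As $I(v,\cdot)$ has compact level sets, these infima increase to the infimum over $\bigcap_k\mathcal C_k$. By continuity, any $\zeta$ of finite entropy in this intersection has $\Phi(v,\zeta)\in F$. The limiting infimum is therefore at least $\inf_FJ$.

*Lower bound.* Let $J(f)<\infty$ and $\epsilon>0$. Put $v=\sigma(f)$ and $t=vT_*$, and write $f=\Phi(v,\zeta)$. Choose an open neighbourhood $\mathcal O$ of $\zeta$ on which $\Phi(v,\cdot)$ is uniformly within $\epsilon$ of $f$.

The event $\{\zeta_t\in\mathcal O,\ A_t>b+ct\}$ implies $Q>b$. By Lemma 5.7 and (19), its probability given $Q>b$ is at least $e^{-nJ(f)+o(n)}$. By (16), this remains true after intersecting it with $\{Q\le(1+\epsilon)b\}$.

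On that intersection, $|\xi_N-f|\le\epsilon$ on $[0,v]$. For $w>v$ we have $f(w)=1$ and
$$1<\xi_N(w)\le1+\epsilon+cT_*w/b.$$
Hence $\|\xi_N-f\|\le2\epsilon$ for large $N$, which proves the lower bound. ∎
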